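# ZoomPAM: Linear Time $k$-Medoids Clustering without Gap Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-medoids clustering summarizes a dataset by $k$ of its own points. Its standard algorithm, Partitioning Around Medoids (PAM), spends quadratic time on each iteration. BanditPAM and its successors reproduce PAM with $O(n\log n)$ distance computations, provided that at every step few candidates are almost as good as the best one. Their gap-dependent bounds can be polynomially larger, even on standard Gaussian data. We propose ZoomPAM, a deterministic algorithm for Euclidean data of any fixed dimension $d\ge2$ that needs no such assumption. On arbitrary points perturbed by a small Gaussian noise, it makes exactly the same decisions as PAM with high probability. For fixed $k$, it uses $O(n)$ preprocessing time, after which each iteration takes *sublinear* time $O(n^{1-1/d+\varepsilon})$. The total time is therefore $O(n)$, which is optimal, for as many as $n^{1/d-\varepsilon}$ iterations. The main tool is a bound on the number of regions that contain nearly optimal candidates, valid at all scales and for all medoid sets simultaneously.

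## 1 Introduction

In many applications of clustering, each cluster should be represented by an actual observation. Given data $\mathcal X=\{x_1,\dots,x_n\}$, the $k$-medoids problem asks for $k$ data points that minimize the total distance from the data to their nearest representatives. PAM [12] chooses these medoids greedily and then repeatedly performs the best exchange of a medoid with a non-medoid. Each iteration takes quadratic time, even with the FastPAM1 optimization [16].

Tiwari et al. [19] recast each step of PAM as a best-arm identification problem. Their algorithm, BanditPAM, returns the medoids of PAM with probability $1-o(1)$ using $O(n\log n)$ distance computations in expectation. Their theorem treats $k$ and the number $T$ of swap iterations as constants. It also assumes sub-Gaussian rewards and a favorable distribution of the candidates' losses at every step. This last *gap assumption* concerns the trajectory of PAM, and does not follow from having well-behaved data. For a standard Gaussian sample in the plane, the underlying instance-dependent bound is at least $n^{7/4-o(1)}$ (Section 5).

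**Additional related work:** BanditPAM++ [20] saves a factor of $k$ under the same kind of assumption. OneBatchPAM [7] reuses one batch of reference points, whose required size grows with the inverse square of the smallest gap. For $k=1$, there are gap-dependent bandit algorithms [3, 4] and an $O(n^{3/2})$ algorithm for regular distributions in fixed dimension [14]. The closest geometric result is by Agarwal et al. [1], who implement a swap step in $O(nk^{2d-1}\operatorname{polylog}n)$ time. They replace the Euclidean metric by a polyhedral one, which suffices on stable instances but need not preserve the choices of PAM. Almost linear time local search with approximation guarantees is also known [10].

**Contributions:** We remove the gap assumption for Euclidean data in fixed dimension, in the standard model of smoothed analysis [2, 17]. We also reduce the total cost from $O(n\log n)$ to $O(n)$, make every iteration sublinear, and allow $k$ and $T$ to grow. Our bounds count all operations. The price is that ZoomPAM uses coordinates, whereas BanditPAM accepts any dissimilarity.

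Intuitively, the loss can be learned from few evaluations on a cube of side $\rho$, up to an error of about $\sqrt n\,\rho^{3/2}$. We prove that the noise in the data separates competing cubes by about the same amount. Few cubes therefore survive at any scale, even if the expected loss is flat.

Several ingredients are borrowed. We evaluate losses with multipole-type expansions [8] and the tree pruning used for $k$-means [11]. Refining only promising regions comes from bandits on metric spaces [6, 13]. The geometric subdivision in Lemma 4 is in the spirit of [22]. Our counting argument is related to winner-gap bounds [5] and to work on near-maximizers of Gaussian processes [9, 15].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(z,w)$ for the closed ball of radius $w$ about $z$, and $t_+=\max(t,0)$. The loss of a finite nonempty set $A\subset\mathbb R^d$ is
$$L(A)=\sum_{j=1}^n\min_{a\in A}|x_j-a|.$$

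### 2.1 Partitioning Around Medoids (PAM)

**BUILD:** Starting from $\mathcal M=\emptyset$, add the non-medoid $x$ that minimizes $L(\mathcal M\cup\{x\})$. Repeat until there are $k$ medoids.

**SWAP:** Find the medoid $m$ and non-medoid $x$ that minimize $L((\mathcal M\setminus\{m\})\cup\{x\})$. Exchange them if this strictly lowers the loss, and otherwise stop.

Ties are broken by index. We let $T$ denote the number of SWAP iterations and impose no cap on it.

### 2.2 Data and computation

An adversary chooses $a_1,\dots,a_n\in[0,1]^d$. The data are independent, with
$$x_j\sim N(a_j,\sigma^2I_d),\qquad 0<\sigma\le1.\tag{1}$$
The algorithm sees only the $x_j$. We use the real RAM with square roots, and use the floor function only to place points in a grid.

## 3 ZoomPAM

A BUILD step is one instance of the following problem:
$$\text{Shared Problem:}\qquad\operatorname*{arg\,min}_{x\in\mathcal X\setminus\mathcal M}F(x),\qquad F(x)=L(\mathcal M\cup\{x\}),\qquad|\mathcal M|<k.\tag{2}$$
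A SWAP iteration reduces to $k$ instances, one for each medoid that might be removed. We write $F^*$ for the minimum in (2).

Let $\gamma>0$ be a small constant. Let $u$ be the power of two in $[n^\gamma,2n^\gamma)$, and let $h$ be the power of two in $[un^{-1/d},2un^{-1/d})$. Set
$$\delta=u^{-5d-5},\quad\lambda=\delta^3u^{-12},\quad\tau=\lambda\delta^2u^{-8},\quad\eta=\tau\delta u^{-4},\quad\mathcal E(w)=\frac{u^4}{\delta}\sqrt n\,w^{3/2}.$$
A *cube* is a half-open cube obtained by repeatedly halving $\mathcal U=[-u,u)^d$. Cubes of side $\eta$ are *coarse*, and cubes of side $h$ are *leaves*.

### 3.1 Adaptive search for the shared problem

Algorithm 1 performs successive elimination on cubes. Each round halves their side and shrinks the confidence radius $C_\rho$.

> **Algorithm 1** `Zoom-Search`$(\mathcal M)$
>
> 1. $\mathcal S\leftarrow$ all coarse cubes at distance at least $\delta$ from $\mathcal M$.
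> 2. **For** $\rho=\eta,\eta/2,\dots,2h$:
>    - Set $C_\rho\leftarrow u\,\mathcal E(\rho)$.
>    - Fit a piecewise polynomial estimate $\hat F$ of $F$ in each cube of $\mathcal S$.
>    - Find $\theta\in[\min\hat F,\ \min\hat F+C_\rho]$, where the minimum is over data points in these cubes.
>    - Replace $\mathcal S$ by those children of its cubes that contain a data point with $\hat F\le\theta+2C_\rho$.
> 3. Compare the remaining data points exactly and **return** all minimizers.

### 3.2 Algorithmic details

**Preprocessing:** Put each point in its leaf. For each cube $Q$ of side at least $h$, store $\sum_{x_j\in Q}x_j^\alpha$ for all monomials of degree at most $2q$, where $q=\lceil32k/\gamma\rceil$. There are $O(n)$ cubes, and a parent adds up the entries of its children, so this takes $O(k^dn)$ time. These sums let us estimate and compare losses in sublinear time (Lemma 1).

**Fitting:** A small family of spheres, computed from $\mathcal M$, cuts each cube into pieces on which $F$ is close to a polynomial of constant degree (Lemmas 3 and 4). A constant number of loss estimates suffices on each piece.

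**Elimination:** Individual points are inspected only in leaves that meet one of these spheres or a tested level set of a fitted polynomial. The proof of Theorem 1 gives the full implementation.

## 4 Analysis of the Algorithm

We first analyze one call to Algorithm 1. The medoids supplied by PAM depend on the data, so the guarantee must cover all medoid sets at once. Both theorems are proved in Appendix 2.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $n$. Let $\mathcal X$ follow (1), with $k,1/\sigma\le n^\gamma$. With probability at least $1-1/n$, simultaneously for all $\mathcal M\subset\mathcal X$ with $|\mathcal M|<k$, Algorithm 1 returns all solutions of (2) in time $O(n^{1-1/d+\varepsilon})$.*

Repeated calls then reproduce the whole trajectory.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-1/n$, ZoomPAM performs the same BUILD and SWAP steps as PAM and returns the same medoids, in total time*
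$$O\big(k^dn+(k+T)\,n^{1-1/d+\varepsilon}\big).$$
*The implied constant depends only on $d$ and $\varepsilon$. For fixed $k$, the time is $O(n)$ whenever $T\le n^{1/d-\varepsilon}$.*

**Remark 1:** Linear time is necessary. Take $k=1$ and i.i.d. Gaussian data, for which the medoid is almost surely unique when $n\ge3$. List first the points that an algorithm reads, then its output if unread, and then the rest. This list is again an i.i.d. sample, so an algorithm that reads at most $t$ points succeeds with probability at most $(t+1)/n$.

**Remark 2:** Theorem 2 covers samples from every fixed Gaussian mixture with nonsingular covariances. Split off a common spherical Gaussian, condition on the remainder, and rescale. With high probability this gives (1) with $1/\sigma=O(\sqrt{\log n})$. No separation between the components is needed.

**Remark 3:** The same preprocessing serves any number of restarts from arbitrary initial medoids. The restriction on $k$ and $\sigma$ can also be dropped by multiplying the iteration cost by $(k/\sigma)^{3/\gamma}$, since this pays for PAM itself when $k/\sigma>n^\gamma$.

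## 5 Comparison with Gap-Dependent Bounds

Let $\Delta_x=(F(x)-F^*)/n$. Let $\sigma_x$ be the sub-Gaussian parameter of the change that adding $x$ causes in the loss of a random data point. The per-step bound in [19, Theorem 1] is at least
$$H=\sum_x\min\big(\sigma_x^2\Delta_x^{-2}\log n,\ n\big),$$
and the bound in [20] has the same form. The next result, proved in Appendix 1, shows that Theorem 2 improves on this guarantee by a polynomial factor in every fixed dimension.

**Proposition 1.** *For $n$ independent $N(0,I_d)$ points with $d\ge2$, the second BUILD step has $H\ge n^{1+3/(2d)-o(1)}$ with probability $1-o(1)$.*

## 6 Discussion and Conclusions

For Euclidean data in fixed dimension, a little noise can replace all assumptions about the gaps along the trajectory of PAM. For fixed $k$ and up to $n^{1/d-\varepsilon}$ iterations, the trajectory then costs a constant multiple of the time needed to read the input. The result is asymptotic: $\gamma$ is very small, the constants are large, and we make no claim about practical speed. It remains open whether similar bounds hold for other dissimilarities, for growing dimension, or for noise that only has a bounded density.

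# Appendix

## 1 Proof of Proposition 1

Let $Y\sim N(0,I_d)$ and $t=n^{-1/d}\log n$, so that $t\ge\sqrt{\log n/n}$. With probability $1-o(1)$, all data have norm at most $\log n$, some data point has norm at most $t$, and uniformly over $|x|,|m|\le\log n$,
$$\tfrac1n\big(L(\{x\})-L(\{0\})\big)=E|x-Y|-E|Y|+O(t|x|+t^2),$$
$$\tfrac1nL(\{x,m\})=E\min(|x-Y|,|m-Y|)+O(t).$$
These estimates follow from Hoeffding's inequality and Gaussian concentration, respectively, on a grid of spacing $n^{-2}$.

The function $E|x-Y|-E|Y|$ is smooth, convex and radial, with positive definite Hessian at $0$. It therefore lies between $\Omega(\min(|x|^2,|x|))$ and $O(|x|^2)$. Hence the first medoid has norm $O(t)$, and in the second step $F(x)/n=\Phi(x)+O(t)$, where $\Phi(x)=E\min(|x-Y|,|Y|)$.

The radial function $\Phi$ equals $E|Y|$ at zero, tends to this value at infinity, and is smaller elsewhere. It attains its minimum on a sphere of some radius $r_*>0$. The upper bound on $R_x$ in (7) below gives $\Phi(x)\le\Phi(z)+\langle g,x-z\rangle+O(|x-z|^2)$ for a vector $g$, which must vanish when $z$ is a minimizer. Thus the $\Omega(n\sqrt t)$ data points within $\sqrt t$ of the sphere have $\Delta_x=O(t)$.

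Adding such a point leaves the loss unchanged for a constant fraction of the data near $0$. It lowers the loss by at least $r_*/2$ for a constant fraction near $x$. So $\sigma_x=\Omega(1)$, and $H=\Omega(nt^{-3/2}\log n)=n^{1+3/(2d)-o(1)}$. ∎

## 2 Proofs of Theorems 1 and 2

### 2.1 Conventions

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and $\gamma$. For large $n$ they are dominated by $u$. We write $A\lesssim B$ if $A\le u^CB$ for an exponent $C$ **depending only on $d$**. Finitely many such exponents occur. We choose $\gamma$ last, so that all these factors are at most $n^{\min(\varepsilon,1/(10d))}$.

An event is *negligible* if its probability is $e^{-\Omega(u^2)}$. Since $k\le u$, a union of $n^{O(k)}$ such events is negligible. Outside a negligible event, all data lie in $\frac12\mathcal U$.

Each $x_j$ has density at most $u^d$. Its projections onto lines and planes have densities at most $u$ and $u^2$. Consequently
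$$\Pr(x_j\in\text{a given slab of width }w)\le uw,\qquad E|x_j-z|^{-1}=O(u).\tag{3}$$

We use two standard facts about nonzero polynomials of bounded degree in fixed dimension.

- The $\rho$-neighborhood of the zero set has volume $O(\rho R^{d-1})$ inside a ball of radius $R\ge\rho$ [21]. Hence the zero set meets the closures of $\lesssim n^{1-1/d}$ cubes of side at least $h$, summed over all levels.
- Whether the polynomial has a zero in a given closed cube can be decided with $O(1)$ operations, by quantifier elimination [18].

Fix the indices of $\mathcal M$ and condition on their positions, which we may take to be distinct points of $\mathcal U$. The other points remain independent Gaussians. There are $n^{O(k)}$ index sets, so a statement that fails with negligible conditional probability holds for all $\mathcal M$ simultaneously outside a negligible event.

Let $p$ be $1/n$ times the sum of the densities of the non-medoids, and let $P$ be the measure with density $p$. Define
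$$r(y)=\operatorname{dist}(y,\mathcal M),\qquad f_x(y)=\min(|x-y|,r(y)),\qquad\bar F(x)=EF(x)=n\int f_x\,dP,$$
with $r=\infty$ if $\mathcal M=\emptyset$. On $2\mathcal U$ we have $|\nabla\log p|=O(u^3)$, so
$$p(y)\le2p(y')\quad\text{if }y,y'\in2\mathcal U\text{ and }|y-y'|\le u^{-4}.\tag{4}$$
Let $N(Q)$ count the non-medoids in $Q$. By Chernoff bounds, outside a negligible event, every cube of side at least $1/n$ satisfies
$$N(Q)\le2nP(Q)+u^2,\qquad N(Q)\ge1\ \text{ if }\ nP(Q)\ge u^2.\tag{5}$$
Taking $\mathcal M=\emptyset$ shows that each leaf holds $\lesssim1$ points.

Let $H(x,m)$ be the bisector of $x$ and $m$. Its distance from $y$ is
$$\operatorname{dist}(y,H(x,m))=\frac{\big||y-x|^2-|y-m|^2\big|}{2|x-m|}.\tag{6}$$
Finally, let $\operatorname{Band}(z,w)=\{y:\big||z-y|-r(y)\big|\le w\}$.

### 2.2 Evaluating losses

The first lemma does not involve the conditioning on $\mathcal M$.

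**Lemma 1.** *With probability $1-o(1/n)$, all of the following queries can be answered in time $\lesssim n^{1-1/d}$ each.*

*(a) Given a nonempty $A\subset\mathcal U$ of size at most $k$, estimate $L(A)$ within $n^{-30k}/2$.*

*(b) Given two such sets $A,A'\subset\mathcal X$, decide whether $L(A)-L(A')$ is negative, zero or positive.*

*Proof.* Call the points of $A$, or of $A\cup A'$ in (b), *sites*. Descend the tree of cubes. Stop at a cube of side $\rho$ if it meets no bisector of two sites and its center $c$ is at distance at least $u^2\rho$ from all sites. In leaves where this test fails, sum the distances exactly. The descent visits $\lesssim n^{1-1/d}$ cubes.

In a stopped cube, all points have the same nearest site $a\in A$, and
$$|y-a|=|c-a|\sqrt{1+\zeta},\qquad\zeta=\frac{2\langle c-a,y-c\rangle+|y-c|^2}{|c-a|^2},\qquad|\zeta|\le\frac1u.$$
Truncating the binomial series at order $q$ gives a polynomial of degree $2q$ in $y$, with error $O(u^{-q})=O(n^{-32k})$. Its sum over the cube follows from the stored sums in time $\lesssim1$. This proves (a).

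For (b), compute both estimates from one descent and return the sign of their difference. If every nonempty stopped cube has the same nearest site in $A$ and $A'$, the errors cancel exactly. Otherwise some $x_j\notin A\cup A'$ has distinct nearest sites $a\in A$ and $a'\in A'$. Then $L(A)-L(A')$ equals
$$|x_j-a|-|x_j-a'|+\sum_{i\ne j}\big(\operatorname{dist}(x_i,A)-\operatorname{dist}(x_i,A')\big).$$
It suffices to show that all of the at most $n^{6k}$ expressions of this form exceed $n^{-30k}$ in absolute value.

By (3), all pairwise distances are at least $n^{-5}$ with probability $1-o(1/n)$. Fix an expression and condition on all points except $x_j$, with $a,a'\in\mathcal U$ and $|a-a'|\ge n^{-5}$. Consider a line parallel to the line $aa'$, at distance $t$ from it. The second derivative of $s\mapsto\sqrt{s^2+t^2}$ is $t^2(s^2+t^2)^{-3/2}$. So $|y-a|-|y-a'|$ is monotone along this line, with slope $\Omega(n^{-5}t^2/u^3)$ in absolute value inside $\mathcal U$.

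The probability that $t<n^{-8k}$ is at most $2un^{-8k}$. Hence the probability that $x_j\in\mathcal U$ and the expression is too small is at most
$$2un^{-8k}+O(u^4n^{5+16k-30k})=O(u^4n^{-8k}).$$
A union bound completes the proof. ∎

### 2.3 Approximating the objective

For $\mathcal M\ne\emptyset$, let $g(x)=\int(r(y)-|x-y|)_+\,dP(y)$. Call a coarse cube $W$ *relevant* if $g\ge3\delta$ throughout $W$. For $\mathcal M=\emptyset$, all coarse cubes are relevant. The integrand is at most $\operatorname{dist}(x,\mathcal M)=O(u)$, so every $x$ in a relevant cube satisfies
$$\operatorname{dist}(x,\mathcal M)\ge3\delta,\qquad P\{y:r(y)-|x-y|\ge\delta\}\ge\delta/u^2.$$

**Lemma 2.** *Outside a negligible event, every non-medoid with $F(x)\le F^*+n\delta$ lies in a relevant cube.*

*Proof.* Assume $\mathcal M\ne\emptyset$. By (3), a non-medoid is within $2u^{-3}$ of $\mathcal M$ with probability at most $4/u$. Outside a negligible event, at least $n/2$ points are farther away. Some cube of side $u^{-4}$ contains $\Omega(nu^{-5d})$ of them. Adding one of these saves at least $u^{-3}$ on each, so $L(\mathcal M)-F^*\ge nu\delta$.

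By Hoeffding's inequality, $(L(\mathcal M)-F)/n$ is within $\delta$ of $g$ at the centers of all coarse cubes, outside a negligible event. Both functions are 1-Lipschitz. Thus $g\ge(u-2)\delta-O(\eta)\ge3\delta$ on the cube containing $x$. ∎

**Lemma 3.** *Outside a negligible event, the following holds for all $z\in\mathcal U$ with $\operatorname{dist}(z,\mathcal M)\ge\delta$ and all $w\in[1/n,1]$. On $B(z,w)$, the function $F-\bar F$ is within $\mathcal E(w)$ of an affine function.*

*Proof.* First fix $z,x,w$ with $|x-z|\le w$, allowing $w\le4$ and $\operatorname{dist}(z,\mathcal M)\ge\delta/2$. Put
$$R_x(y)=f_x(y)-f_z(y)-\mathbf 1_{\{|z-y|<r(y)\}}\Big\langle\frac{z-y}{|z-y|},x-z\Big\rangle.$$
The inequality $0\le|a+v|-|a|-\langle a/|a|,v\rangle\le|v|^2/(2|a|)$ gives
$$|R_x|\le2w,\qquad R_x(y)\le\frac{|x-z|^2}{2|z-y|},\qquad R_x\ge0\text{ outside }\operatorname{Band}(z,w).\tag{7}$$
Hence $R_x(y)^2\le4w^2\mathbf 1_{\operatorname{Band}(z,w)}(y)+w^3/|z-y|$.

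By (6), the part of the band in $\mathcal U$ is covered by $k$ slabs of width $O(wu/\delta)$. Now (3) yields $\int R_x^2\,dP=O(w^3u^3/\delta)$. By Bernstein's inequality, outside a negligible event,
$$\Big|\sum_{x_j\notin\mathcal M}\big(R_x(x_j)-ER_x(x_j)\big)\Big|=O\Big(u\sqrt{nw^3u^3/\delta}+u^2w\Big)=O(\mathcal E(w)/u).$$
This sum differs from $F(x)-\bar F(x)$ by an affine function of $x$, and it is $4n$-Lipschitz in $x$.

Take a union bound over $z,x$ in a grid of spacing $n^{-3}$ and over powers of two $w$. Every ball in the statement lies inside one of these grid balls with two to four times its radius. The claim follows. ∎

**Lemma 4.** *Let $D=\lceil3/\gamma\rceil$. From $\mathcal M$ one can compute, in time $\lesssim1$, a family $\Sigma$ of $\lesssim1$ polynomials of the form $|x|^2+\text{affine}$ with the following property. Let $W$ be a coarse cube at distance at least $\delta$ from $\mathcal M$. On each subset of $W$ where the signs of all members of $\Sigma$ are fixed, $\bar F$ is within $1/n$ of a polynomial of degree at most $3D$.*

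*Proof.* Note that $u^{-D}\le n^{-3}$, and write
$$\bar F(x)/n=\int|x-y|\,dP(y)-\int(|x-y|-r(y))_+\,dP(y).$$
The first term is an average of Gaussian convolutions of 1-Lipschitz functions. Its derivatives of order $i\ge1$ are $O(u^i)$, so its Taylor polynomial of degree $D$ has error $O(u^{-D})$ on $W$. This settles the case $\mathcal M=\emptyset$.

In the second term, $y\notin\mathcal U$ contributes $e^{-\Omega(u^2)}$. Triangulate the intersection of each coarse cube with each Voronoi cell of $\mathcal M$. This gives $\lesssim1$ simplices in time $\lesssim1$. For a simplex $S$ with vertices $v_0,\dots,v_d$ and medoid $m$, put
$$t_i(x)=|x-v_i|^2-|m-v_i|^2.$$
Let $\Sigma$ consist of all polynomials $t_i(x)\pm n^{-3}(1+1/u)^l$ with integer $0\le l\le u^2$. It suffices to approximate the integral over each $S$ with error $\lesssim n^{-3}$.

If $\operatorname{dist}(S,W)<\delta/4$, the integrand vanishes. If $\operatorname{dist}(S,m)<\delta/4$, it equals $|x-y|-|m-y|$ with $|x-y|\ge\delta/2$. Taylor expansion in $x$ then has error $O((\eta/\delta)^D)$.

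In the remaining case, let $\beta$ be the barycentric coordinates of $y\in S$. Since $|x-y|^2-|m-y|^2$ is affine in $y$, the integrand, including the density, is
$$\langle\beta,t(x)\rangle_+\cdot\frac{p(y)}{|x-y|+|m-y|}.$$
On $W\times S$, the derivatives of order $i$ of the fraction are $O(u^d\delta^{-1-i})$. Its Taylor polynomial of degree $D$ therefore has error $\lesssim u^{-D}$. We can write it as $\sum_\alpha c_\alpha(x)\beta^\alpha$, where $c_\alpha$ has degree at most $D$ and $|c_\alpha|\lesssim1$ on $W$.

By homogeneity, $\int_S\beta^\alpha\langle\beta,t\rangle_+\,dy$ is a constant multiple of $\operatorname{vol}(S)J_\alpha(t)$, where
$$J_\alpha(t)=\int_{\mathbb R_+^{d+1}}w^\alpha\langle w,t\rangle_+\,e^{-\sum_iw_i}\,dw.$$
This function is $O(1)$-Lipschitz. Also $|t_i|=O(u^2)$, which is within the range of our thresholds. Once the signs of $\Sigma$ are fixed, each $i$ falls into one of two cases.

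- We have $|t_i|\le n^{-3}$ throughout. Replace $t_i$ by zero, at a cost of $O(n^{-3})$, and set $\theta_i=z_i=0$.
- We have $t_i=\theta_i(1+z_i)$ for a constant $\theta_i\neq0$, where $z_i\in[0,1/u]$ is a quadratic polynomial in $x$.

Rescaling each $w_i$ turns $J_\alpha$ into
$$\int_{\mathbb R_+^{d+1}}w^\alpha\langle w,\theta\rangle_+\prod_i(1+z_i)^{-\alpha_i-1}e^{-w_i/(1+z_i)}\,dw.$$
This is smooth in $z\in[0,1]^{d+1}$, and its derivatives of each fixed order are $O(u^2)$. Its Taylor polynomial of degree $D$ has error $O(u^{2-D})$ and degree at most $2D$ in $x$. Multiplying by $c_\alpha$ and summing proves the lemma. ∎

### 2.4 Counting nearly optimal cubes

Call a non-medoid $x$ *$\rho$-good* if $F(x)\le F^*+u^2\mathcal E(\rho)$. The next lemma replaces the gap assumption.

**Lemma 5.** *Outside a negligible event, for every power of two $\rho\in[h,\eta]$, the $\rho$-good points lie in $\lesssim1$ cubes of side $\rho$.*

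We will use the following *angle bound*. Let $x,x',m\in\mathcal U$ be distinct, and suppose some $y\in2\mathcal U$ is within $|x-x'|/8$ of both $H(x,m)$ and $H(x',m)$. Then the sine of the angle between these hyperplanes is $\Omega(|x-x'|/u)$.

To see this, let $\nu,\nu'$ be their unit normals. The points $x,x'$ are the reflections of $m$ in them. So $x$ is within $|x-x'|/4$ of $m-2\nu\nu^{\top}(m-y)$, and likewise for $x'$. Subtracting gives
$$|x-x'|/2\le2|m-y|\,\|\nu\nu^\top-\nu'\nu'^\top\|,$$
and the operator norm on the right equals the sine.

*Proof of Lemma 5.* Fix $\rho$ and put $\Delta=u^2\mathcal E(\rho)$. Note that $\Delta\le n\delta$ and $\rho\ge n^{-1/2}$. There are $\lesssim1$ coarse cubes, so by Lemma 2 it suffices to treat one relevant cube $W$. We distinguish whether
$$P(\operatorname{Band}(z,w))\le\lambda w\quad\text{for all }z\in W\text{ and }w\in[1/n,\operatorname{diam}W].\tag{8}$$
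Neither relevance nor (8) depends on the positions of the non-medoids.

**Case 1: (8) holds.** Here the expected loss is strongly convex at the scales we need. Let $z\in W$ and $w=|v|\in[1/n,\operatorname{diam}W]$, and consider $f_{z+v}(y)+f_{z-v}(y)-2f_z(y)$. This is at least $-2w$ on $\operatorname{Band}(z,w)$ and nonnegative elsewhere. If $r(y)-|z-y|\ge\delta$, it is at least
$$\frac{|v_\perp|^2}{|z-y|+w},$$
where $v_\perp$ is the component of $v$ orthogonal to $z-y$.

By relevance, these $y$ have mass at least $\delta/u^2$. Discard those outside $\mathcal U$ and those within $\delta/(8u^3)$ of the line $z+\mathbb Rv$. By (3), mass at least $\delta/(2u^2)$ remains. On it the second difference is $\Omega(w^2\delta^2u^{-9})$, so it contributes at least $3\lambda w^2$. With (8), this gives
$$\bar F(z+v)+\bar F(z-v)-2\bar F(z)\ge n\lambda w^2.$$

Now let $z\pm v$ be two $\rho$-good points of $W$ at maximum distance. If there is no such pair, or if $w=|v|<\rho$, we are done. Otherwise Lemma 3 gives
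$$F(z)\le F^*+\Delta-n\lambda w^2/2+2\mathcal E(w).$$
By (3), (7) and Lemma 3, there is a vector $g_0$ such that for $|x-z|\le\lambda w/u$,
$$F(x)\le F(z)+\langle g_0,x-z\rangle+O(n\lambda^2w^2/u)+2\mathcal E(w).$$
Both $\Delta$ and $\mathcal E(w)$ are $\lesssim n^{-1/4}\cdot nw^2$. Hence $F<F^*$ on a half-ball of radius $\lambda w/u$, which therefore contains no non-medoid.

This half-ball contains a cube $Q$ of side $\Omega(\lambda w/u)$, and (5) forces $nP(Q)<u^2$. All good points of $W$ lie in $B(z,3w)$, which is covered by $O(1)$ cubes with side in $[w,2w)$. By (4) each of these has mass $\lesssim1/n$. By (5) they hold $\lesssim1$ points.

**Case 2: (8) fails.** Then $\mathcal M\ne\emptyset$, and many points lie near the boundary of a candidate's cluster. We move them so slightly that the distribution barely changes, yet any prescribed set of nearly tied cubes becomes the set of best cubes.

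*Step 1: finding a flat piece of the boundary.* Take $z,w$ violating (8). Set $w_1=wu^2/\delta\le\tau$ and $p_0=\lambda\delta u^{-d-3}$. By (6), a point $y\in\operatorname{Band}(z,w)\cap\mathcal U$ with nearest medoid $m$ is within $w_1$ of $H(z,m)$. Discard three parts of the band.

- Points outside $\mathcal U$ have mass $e^{-\Omega(u^2)}$.
- Points of $\mathcal U$ with $p<p_0$ have mass $O(p_0kw_1u^{d-1})=O(\lambda w/u)$.
- Points of $\mathcal U$ within $\tau$ of some $H(m',m)$, where $m$ is their nearest medoid, have mass $O(k^2u^2\cdot w_1\tau u/\delta)=O(\lambda w/u)$. This uses the angle bound with $|z-m'|\ge3\delta$, and the density bound for planar projections.

Some point $y_0$ remains. Let $m$ be its nearest medoid and $B_0=B(y_0,\tau)$. On $B_0$ we have $r(y)=|y-m|$ and, by (4), $p\ge p_0/2$.

For $x\in W$, the distances $|y_0-x|$ and $|y_0-m|$ differ by $O(\eta)$ and sum to at least $3\delta$. So $B_0$ is at distance at least $\delta$ from both $W$ and $m$. By (6), $H(x,m)$ passes within $\tau/u$ of $y_0$.

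*Step 2: separating the cubes.* Set
$$s=u^2,\qquad\kappa=\frac{\delta\tau^{d-1}}{u^2},\qquad b=\frac{\rho u^{13}}{\delta\kappa p_0},\qquad R=\frac{bu^5}{\kappa}.$$
Then $R/\rho\lesssim1$. If $R>\eta$, the cube $W$ has only $\lesssim1$ subcubes of side $\rho$, so assume $R\le\eta$. Split these subcubes into $(R/\rho)^d$ classes according to their centers modulo $R\mathbb Z^d$. Fix one class. It suffices to show that, outside a negligible event, fewer than $2s$ of its cubes contain good points.

*Step 3: a perturbation that favors one cube.* Let $\phi_b$ be the density of $N(0,b^2I_d)$. For $x\in W$, put
$$\psi_x(y)=\min(|y-x|,|y-m|),\qquad\Psi_x=\psi_x*\phi_b.$$
Note that $\psi_x=f_x$ on $B_0$. For a cube $Q$ of the class, with center $c$, define
$$\omega_Q(y)=\Big(1-\frac{\operatorname{dist}(y,H(c,m))}b\Big)_+\Big(1-\frac{2|y-y_0|}\tau\Big)_+,\qquad K_Q(x)=\int\langle\nabla\omega_Q,\nabla\Psi_x\rangle\,dy.$$
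We have $|\nabla\omega_Q|\le2/b$. Both $\int\omega_Q$ and the volume of the support are $\Theta(b\tau^{d-1})$. We claim that
$$K_Q\ge3\kappa\ \text{ on }Q,\qquad|K_Q|\le\kappa/s\ \text{ on every other cube of the class.}\tag{9}$$

The distributional Laplacian of $\psi_x$ is $(d-1)/\psi_x-\mu_x$. Here $\mu_x$ comes from the jump of the normal derivative: it is surface measure on $H(x,m)$ with weight $|x-m|/|y-m|\le2$. Integration by parts gives
$$K_Q(x)=\int\omega_Q\,(\mu_x*\phi_b)-(d-1)\int\omega_Q\,\big((1/\psi_x)*\phi_b\big).\tag{10}$$
On $B_0$ we have $(1/\psi_x)*\phi_b=O(1/\delta)$. Indeed, $1/\psi_x\le2/\delta$ outside the balls of radius $\delta/2$ about $x$ and $m$. On those balls the Gaussian kernel is $O(\delta^{-d})$ and $1/\psi_x$ integrates to $O(\delta^{d-1})$. The second term of (10) is therefore $O(b\tau^{d-1}/\delta)$, which is at most $\kappa/(2s)$.

Suppose $x\in Q$. The signed distance from $y\in B_0$ to $H(x,m)$ is $O(u/\delta)$-Lipschitz in $x\in W$. Since $b\ge\rho u^2/\delta$, the support of $\omega_Q$ lies within $2b$ of $H(x,m)$. There $\mu_x*\phi_b=\Omega(\delta/(ub))$. The first term of (10) is thus $\Omega(u\kappa)$, which proves the first half of (9).

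Suppose $x$ lies in another cube of the class, so $|x-c|\ge R/2$. We have
$$(\mu_x*\phi_b)(y)\le b^{-1}\exp\big(-\operatorname{dist}(y,H(x,m))^2/(2b^2)\big).$$
Points farther than $ub$ from $H(x,m)$ contribute $O(e^{-u^2/2})$ to the first term. By the angle bound, the rest of the support has volume $O(b\cdot ub\cdot u/R)$. It contributes $O(u^2b/R)=O(\kappa/u^3)$. This proves (9).

*Step 4: moving the data.* For each non-medoid write $x_j=y_j+b\xi_j$, with independent $y_j\sim N(a_j,(\sigma^2-b^2)I_d)$ and $\xi_j\sim N(0,I_d)$. Let $\tilde p$ be $1/n$ times the sum of the densities of the $y_j$. Comparing Gaussian densities gives $\tilde p\ge e^{-O(u^6b^2)}p\ge p_0/4$ on $B_0$.

Fix a set $I$ of $s$ cubes of the class. Put $K=\sum_{Q\in I}K_Q$ and
$$v(y)=-\frac{4\Delta}{n\kappa\,\tilde p(y)}\sum_{Q\in I}\nabla\omega_Q(y),\qquad x_j'=x_j+v(y_j).$$
By the choice of $b$,
$$|v|\le\frac{32\Delta s}{n\kappa p_0b}=\frac{32u^8}{\delta\kappa p_0}\Big(\frac\rho b\Big)^{3/2}\sqrt{\frac bn}\le u^{-4}\sqrt{\frac bn}=:V.$$
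Let $N$ count the indices with $v(y_j)\ne0$. The support of $v$ lies in $s$ slabs of width $2b$, so $EN=O(nbu^3)$.

Consider $S(x)=\sum_j(\psi_x(x_j')-\psi_x(x_j))$. Since $\psi_x$ is 1-Lipschitz, the Hessian of $\Psi_x$ is $O(1/b)$. Averaging first over the $\xi_j$ and then over the $y_j$ gives
$$ES(x)=-4\Delta K(x)/\kappa+O(V^2EN/b),$$
and the last term is at most $b$ in absolute value. The summands of $S(x)$ are independent and bounded by $V\le bu^{-4}$. Their total variance is at most $V^2EN=O(b^2u^{-5})$.

Apply Bernstein's inequality with deviation $b$ on a grid of spacing $n^{-3}$, using that $S$ and $ES$ are $2n$-Lipschitz. Together with Chernoff and Gaussian tail bounds, this shows that with probability $1-e^{-\Omega(u^4)}$,
$$\sup_{x\in W}|S(x)+4\Delta K(x)/\kappa|\le3b\le\Delta,\qquad N\le nbu^4,\qquad\max_j|\xi_j|\le u^2.\tag{11}$$
Here $3b\le\Delta$ holds because $b\lesssim\rho$ and $\Delta\ge n^{1/4}\rho$.

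Under (11), every moved point lies in $B_0$ before and after the move, since $bu^2+V\le\tau/2$. Hence the data points in $W$ are unchanged, and $F$ changes on $W$ by exactly $S$. By (9) and (11),
$$S\le-7\Delta\ \text{ on the cubes of }I,\qquad S\ge-5\Delta\ \text{ on the other cubes of the class.}\tag{12}$$

*Step 5: counting.* The *value* of a cube is the minimum of $F$ over its data points, or $\infty$ if it has none. Define two events:

- $\mathcal N_I$: every cube in $I$ has a finite value within $\Delta$ of the smallest value in the class.
- $\mathcal T_I$: every cube in $I$ has a strictly smaller value than every cube of the class outside $I$.

The events $\mathcal T_I$ are disjoint for different sets $I$ of size $s$. By (12), if $\mathcal N_I$ and (11) hold, then the moved data satisfy $\mathcal T_I$.

Condition on the $y_j$. The move then translates the standard Gaussian vector $\xi=(\xi_j)$ by the fixed vector $\zeta=(v(y_j)/b)$. If $N\le nbu^4$, then $|\zeta|\le u^{-2}$. The density of $\xi+\zeta$ is at most $e$ times that of $\xi$ on the halfspace $\{\langle\zeta,\cdot\rangle\le1\}$. The vector $\xi+\zeta$ leaves this halfspace with probability $e^{-\Omega(u^4)}$. Therefore
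$$\Pr(\mathcal N_I)\le e\Pr(\mathcal T_I)+e^{-\Omega(u^4)}.$$
There are at most $n^s=e^{u^2\log n}$ sets $I$, so $\sum_I\Pr(\mathcal N_I)\le3$.

If $2s$ cubes of the class contain good points, then $\mathcal N_I$ holds for at least $\binom{2s}s\ge2^s$ sets $I$. By Markov's inequality this has probability at most $3\cdot2^{-u^2}$. A union bound over classes, cubes $W$ and scales $\rho$ completes the proof. ∎

### 2.5 Proofs of the theorems

*Proof of Theorem 1.* With probability at least $1-1/n$, the conclusions of all the lemmas hold for every $\mathcal M$. Work on this event. We show by induction that $\mathcal S$ has $\lesssim1$ cubes and covers every minimizer. This holds initially by Lemma 2. Consider the round with side $\rho$.

**Fitting.** Descend from the children of each $Q\in\mathcal S$. Stop at a cube whose closure contains no zero of any member of $\Sigma$, and call it a *block*. Call the data points in the remaining leaves *loose*. There are $\lesssim n^{1-1/d}$ blocks and loose points. Group them by their cube $Q$ and their sign pattern under $\Sigma$. The lift $x\mapsto(x,|x|^2)$ turns $\Sigma$ into a hyperplane arrangement in $\mathbb R^{d+1}$, so there are $\lesssim1$ groups. By Lemmas 3 and 4, on each group $F$ is within $O(\mathcal E(\rho))$ of a polynomial of degree at most $3D$.

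For one group, let $Z$ consist of its loose points and a regular grid of $(3D+1)^d$ points inside each block. The supremum norm on the group of any polynomial of degree at most $3D$ is bounded by a constant times its maximum on $Z$.

Represent each point of $Z$ by its vector of monomials. Repeatedly select the vector farthest from the span of those already selected, until they span all the vectors. This selects $l=O(1)$ linearly independent nodes in time $O(|Z|)$. By back substitution in the Gram–Schmidt basis, every vector is a combination of the selected ones with coefficients at most $2^l$ in absolute value. So the values of a polynomial at the nodes control it on the whole group, up to a constant factor.

Estimate $F$ at the nodes by Lemma 1(a), and let $\hat F$ be any interpolating polynomial of degree at most $3D$. Then, on the group,
$$|\hat F-F|=O(\mathcal E(\rho)),\quad\text{and so}\quad|\hat F-F|\le C_\rho.$$

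**Threshold tests.** Given $\theta$, we list the children that contain a data point with $\hat F\le\theta$. Check loose points directly. Within each block, descend as long as $\hat F-\theta$ is a nonzero polynomial with a zero in the closed cube, and scan any leaves reached. In every other cube where the descent ends, the sign is constant, and the stored count says whether it contains data. Only $\lesssim1$ zero sets are involved, so the test takes time $\lesssim n^{1-1/d}$. Bisection on $[-n^2,n^2]$ finds the required $\theta$ in $O(\log n)$ tests. One more test produces the new $\mathcal S$.

**Induction.** Every minimizer $x^*$ survives, because
$$\hat F(x^*)\le F^*+C_\rho\le\min\hat F+2C_\rho\le\theta+2C_\rho.$$
Conversely, $\theta\le F^*+2C_\rho$. A data point that keeps a child alive therefore has $F(x)\le F^*+5C_\rho$, and so is $\rho$-good. By Lemma 5, $\lesssim1$ children survive.

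After $O(\log n)$ rounds, $\lesssim1$ leaves remain, and they hold $\lesssim1$ points. Lemma 1(b) identifies all minimizers among them. The total time is $\lesssim n^{1-1/d}$, which is $O(n^{1-1/d+\varepsilon})$ by the choice of $\gamma$. ∎

*Proof of Theorem 2.* Work on the same event. Preprocessing takes $O(k^dn)$ time. Each BUILD step is one call to Algorithm 1, followed by the tie-breaking rule of PAM.

For a SWAP iteration at $\mathcal M$, call Algorithm 1 on $\mathcal M\setminus\{m\}$ for each $m\in\mathcal M$. If an improving swap exists, every best swap appears among the $\lesssim1$ outputs. Use Lemma 1(b) to compare these outputs with each other and with $\mathcal M$. This determines whether PAM stops and, if it does not, which swap it makes. Since $k\le u$, the iteration takes time $\lesssim n^{1-1/d}$.

The event covers all medoid sets, so induction gives the same trajectory as PAM regardless of its length. Summing over the $k+T$ steps gives the stated time. ∎
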